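\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Lg}{\mathcal{L}_g}
\newcommand{\tm}{\tau_{\rm max}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\LARGE \bf The Order-Optimal Delay--Disturbance Trade-off in $k$-Nearest Neighbor Platoon Formations with One Directed Laplacian and $k\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a platoon of $n$ double integrators with communication range $k$. Each link carries one static gain, which multiplies the sum of the relative position and velocity errors. The gains may be directed, non-homogeneous and of either sign. We require stability, and an $\mathcal{H}_\infty$ norm of at most $\gamma$ from disturbances to position errors, for every constant feedback delay up to $\tm$. For $k\geq3$, $0<\tm\leq1/12$ and $\gamma\geq1$, the least number of reference vehicles is shown to be of order $1+\tm n/(k\gamma^{1/3}\log(4\gamma))$, with absolute constants. With undirected gains it is of order $1+\sqrt{\tm}\,n/(k\gamma^{1/3})$. In particular, for one reference vehicle and fixed $k$ and $\tm$ in this range, directed gains lower the optimal norm from order $n^3$ to order $n^3/\log^3n$, and no further.
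\end{abstract}

\section{Introduction}

A platoon rejects disturbances better when its vehicles are coupled strongly, but strong coupling tolerates little delay. Pirani, Hashemi, Simpson-Porco, Fidan and Khajepour \cite{Pirani} exhibited this trade-off for the $k$-nearest neighbor platoon $\mathcal{P}(n,k)$ with unit gains. For the network formation dynamics they obtain an $\mathcal{H}_\infty$ norm of at most $2/\sqrt3$ with $\lceil n/(2k+1)\rceil$ reference vehicles, and stability for delays below $1/(4k)$. With a single reference vehicle and fixed $k$, the norm is of order $n^3$ \cite{Hao,Pirani}. They leave directed networks with non-homogeneous gains for future work. It is natural to ask how much of the trade-off survives when all gains are chosen optimally.

Earlier work treats particular classes of gains. Predecessor following amplifies disturbances exponentially in $n$ \cite{Seiler}. So does asymmetric nearest neighbor coupling whose Laplacian eigenvalues stay away from zero \cite{Tangerman,HermanFiedler,HermanScaling}. On the other hand, slight mistuning was found numerically to reduce the norm in a related model \cite{Barooah,HaoMehta}. Lower bounds in terms of the smallest grounded Laplacian eigenvalue are given for undirected topologies in \cite{Zheng}, and delay-induced limits under noise in \cite{Somarakis}. Directed graphs are treated for first-order dynamics in \cite{PiraniDirected}. General obstructions to string stability with a limited communication range appear in \cite{Middleton,Farnam}. Better scaling can be obtained outside the model of \cite{Pirani}, by coupling positions and velocities differently \cite{HermanKnorn} or by using non-identical dynamic controllers \cite{Pates}. Within that model, we know of no earlier result that determines the optimum over directed gains, or that beats the order $n^3$ with bounded gains and a fixed range.

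We keep the control structure of \cite{Pirani}, in which one Laplacian acts on both positions and velocities. We optimize over its entries and over the arrangement of the reference vehicles. The norm must be at most $\gamma\geq1$ for all constant delays up to $\tm\leq1/12$. Our results are as follows.
\begin{itemize}
\item For every $k\geq1$ and all real gains, the number of reference vehicles is at least a constant times
\begin{equation}
1+\frac{\tm\, n}{k\,\gamma^{1/3}\log(4\gamma)}.
\label{eqn:order}
\end{equation}
No assumption is made on the signs or sizes of the gains, or on the eigenvectors of the Laplacian.
\item For every $k\geq3$ we construct nonnegative gains that attain \eqref{eqn:order} up to an absolute constant. Both the logarithm and the linear dependence on $\tm$ are therefore exact.
\item For undirected gains the optimum is of order $1+\sqrt{\tm}\,n/(k\gamma^{1/3})$. In long platoons with $k\geq3$, directed gains thus save a factor of order $\log(4\gamma)/\sqrt{\tm}$.
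\end{itemize}

Several ingredients have precedents. The lower bound starts from the finite speed at which information travels, as in \cite{Farnam}. It ends with a logarithmic integral inequality, in the tradition of \cite{Seiler,Middleton}. The new step between them continues the transfer function to a disc of radius of order $\gamma^{-1/3}$ about the origin. The construction uses the two opposite lanes of the lifted Markov chain of Diaconis, Holmes and Neal \cite{DHN}, and a small asymmetry that opens a spectral gap, as in \cite{Barooah,HaoAsym}. It also uses a bank of resonators with staggered frequencies, an idea from structural acoustics \cite{Pierce}. The new point is that resonators of equal weight remove the amplification caused by the asymmetry.

Sections \ref{sec:not} and \ref{sec:problem} fix the notation and the model. Section \ref{sec:resolvent} relates robustness to the resolvent of the grounded Laplacian. The lower bounds are proved in Section \ref{sec:lower}, and the gains are constructed in Section \ref{sec:upper}. Section \ref{sec:trade} combines the two, and Section \ref{sec:conclusion} lists what remains open.

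\section{Notations and Definitions}
\label{sec:not}

The vehicles are the nodes $\mathcal{V}=\{1,\ldots,n\}$ of a connected graph $\mathcal{G}$, and $\mathcal{N}_i$ is the set of neighbors of $i$. In $\mathcal{P}(n,k)$ we have $\mathcal{N}_i=\{j:0<|i-j|\leq k\}$. The set $\mathcal{V}$ is divided into a nonempty set $\mathcal{R}$ of reference vehicles and a set $\mathcal{F}$ of followers. A choice of {\it gains} assigns a real number $a_{ij}$, possibly zero, to each $i\in\mathcal{F}$ and $j\in\mathcal{N}_i$. The grounded Laplacian acts on vectors indexed by $\mathcal{F}$ as
\[
(\Lg x)_i=\sum_{j\in\mathcal{N}_i}a_{ij}(x_i-x_j),\qquad x_j=0\ \text{ for } j\in\mathcal{R}.
\]
The gains are {\it undirected} if $\Lg$ is symmetric.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\one_U$ for the indicator vector of $U\subset\mathcal{F}$, and $\one=\one_{\mathcal{F}}$. The imaginary unit is $\jmath$, and $A-z$ means $A-zI$. The positive constants $c_0$, $C$ and those implicit in $\Theta(\cdot)$ are absolute, and may change from one statement to the next. Logarithms are natural, and
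\[
\psi(\gamma)\triangleq\gamma^{1/3}\log(4\gamma).
\]

\section{Problem Statement}
\label{sec:problem}

\subsection{Network Formation with Directed Gains}

Let $p_i$ be the deviation of vehicle $i$ from its desired trajectory, so that $p_i=0$ for $i\in\mathcal{R}$. With a constant delay $\tau\geq0$ and a disturbance $w_i$, each follower obeys
\begin{equation}
\ddot p_i(t)=\sum_{j\in\mathcal{N}_i}a_{ij}\big[(p_j-p_i)+(\dot p_j-\dot p_i)\big](t-\tau)+w_i(t).
\label{eqn:dyn}
\end{equation}
The transfer function from disturbances to position errors is
\[
G_\tau(s)=\big(s^2I+(1+s)e^{-s\tau}\Lg\big)^{-1}.
\]
The system is {\it stable} if this inverse exists for all $\re s\geq0$. In that case $\|G_\tau\|_\infty=\sup_{\omega}\|G_\tau(\jmath\omega)\|$ bounds $\|G_\tau(s)\|$ on the closed right half-plane.

\begin{remark}
For unit gains, $G_0$ is the transfer function studied in \cite{Pirani}. We delay only the control law, whereas the state-space delay equation of \cite{Pirani} also delays the kinematic relation between position and velocity. As in \cite{Pirani}, the ratio of position gain to velocity gain is one. A common ratio $\nu>0$ reduces to this case by rescaling time, which replaces the parameters $(\tm,\gamma)$ below by $(\nu\tm,\nu^2\gamma)$. Our growth rates in $n$ refer to a fixed ratio.
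\end{remark}

\subsection{Robustness Notion}

Throughout the paper $0<\tm\leq1/12$.

\begin{definition}
The gains are {\it $(\tm,\gamma)$-robust} if, for every $\tau\in[0,\tm]$, system \eqref{eqn:dyn} is stable and $\|G_\tau\|_\infty\leq\gamma$. We denote by $m^*$ the least $|\mathcal{R}|$ for which $\mathcal{P}(n,k)$ has such gains, over all arrangements of the reference vehicles. The same minimum for undirected gains is $m^*_{\rm u}$.
\end{definition}

\section{The Resolvent of $\Lg$}
\label{sec:resolvent}

For directed gains the eigenvalues of $\Lg$ do not determine the norm, so we work with its resolvent. We have
\begin{equation}
G_\tau(s)=\frac{e^{s\tau}}{1+s}\big(\Lg-z_\tau(s)\big)^{-1},\qquad z_\tau(s)\triangleq-\frac{s^2e^{s\tau}}{1+s}.
\label{eqn:res}
\end{equation}
Let $\mathcal{Z}=\{z_\tau(\jmath\omega):\omega\in\mathbb{R},\ 0\leq\tau\leq\tm\}$.

\begin{lemma}
Suppose that each eigenvalue of $\Lg$ is a positive real number or has real part greater than one. If $\|(\Lg-z)^{-1}\|\leq\gamma$ for all $z\in\mathcal{Z}$, then the gains are $(\tm,\gamma)$-robust.
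\label{lem:crit}
\end{lemma}
\begin{IEEEproof}
For $\tau=0$ the characteristic roots solve $s^2+(1+s)\lambda=0$ for an eigenvalue $\lambda$. This polynomial is Hurwitz if $\lambda>0$. In general, a root with $\re s\geq0$ would give $\re\lambda=\re(1-s-\frac1{1+s})\leq1$. Hence the delay-free system is stable. By hypothesis, no root lies on the imaginary axis for any $\tau\in[0,\tm]$. The spectral abscissa of a retarded system is continuous in the delay \cite{Michiels}, so stability persists. The norm bound follows from \eqref{eqn:res}.
\end{IEEEproof}

\begin{lemma}
Every $z\in\mathcal{Z}$ satisfies:
\begin{enumerate}
\item[(i)] $\re z\leq1+\tm|z|^2$;
\item[(ii)] $|\lambda-z|^2\geq\lambda^2-2\lambda$ for $0<\lambda\leq1/(2\tm)$;
\item[(iii)] $\dist(z,[0,3])\geq\frac1{10}\min\{1,|z|^{3/2}\}$;
\item[(iv)] $\big|z-|z|\big|\leq2|z|^{3/2}$ if $|z|\leq1$.
\end{enumerate}
\label{lem:geom}
\end{lemma}
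\begin{IEEEproof}
By conjugation we may take $z=\omega^2e^{\jmath\omega\tau}/(1+\jmath\omega)$ with $\omega\geq0$. Then $|z|^2=\omega^4/(1+\omega^2)$ and
\[
\re z=\frac{\omega^2(\cos\omega\tau+\omega\sin\omega\tau)}{1+\omega^2}\leq\frac{\omega^2+\tau\omega^4}{1+\omega^2}.
\]
This gives (i), and (ii) follows on expanding the square.

Part (iii) is clear if $|z|\geq4$. Otherwise $\omega\leq5$, so $\arctan\omega\geq\omega/4$. Thus $z=|z|e^{-\jmath\phi}$, where $\phi=\arctan\omega-\omega\tau$ lies between $\omega/6$ and $\min\{\omega,\pi/2\}$. Since $\omega\geq|z|^{1/2}$, we get $|\im z|\geq|z|\omega/(3\pi)\geq|z|^{3/2}/10$. Finally, if $|z|\leq1$ then $\omega^2\leq2$, hence $\omega^2\leq2|z|$. Now (iv) follows from $\big|z-|z|\big|\leq|z|\phi\leq|z|\omega$.
\end{IEEEproof}

\section{Limits on the Robustness of Network Formation Dynamics}
\label{sec:lower}

Let $D\geq1$ be an integer, and let $U$ be the set of followers at graph distance at least $D$ from $\mathcal{R}$. We say that the network has {\it depth at least $D$} if $|U|\geq|\mathcal{F}|/2>0$. The vector $\Lg\one$ is supported on the neighbors of $\mathcal{R}$, and each further factor $\Lg$ extends the support by at most one step. Hence, for all gains,
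\begin{equation}
(\Lg^l\one)_i=0\qquad\text{for } i\in U,\ 1\leq l<D.
\label{eqn:vanish}
\end{equation}

\subsection{Arbitrary Gains}

The next theorem holds on every graph.

\begin{theorem}
Consider a network of depth at least $D$ with arbitrary real gains. Let $0<\tau\leq1$ and $\gamma\geq1$.
\begin{enumerate}
\item[(a)] If \eqref{eqn:dyn} is stable at delay $\tau$ and $\|G_\tau\|_\infty\leq\gamma$, then $\tau D\leq4\pi\psi(\gamma)$.
\item[(b)] If \eqref{eqn:dyn} is stable without delay, $\|G_0\|_\infty\leq\gamma$, and $\sum_j|a_{ij}|\leq1/\tau$ for every $i$, then $\tau D\leq48\pi\psi(\gamma)$.
\end{enumerate}
\label{thm:lower}
\end{theorem}
\begin{IEEEproof}
In case (a) put $G=G_\tau$, $z(s)=z_\tau(s)$ and $\xi=\tau D$. In case (b) put $G=G_0$, $z(s)=z_0(s)$ and $\xi=\tau D/12$. We must show that $\xi\leq4\pi\psi(\gamma)$. Define
\[
T(z)=1+\frac{z}{|U|}\one_U^T(\Lg-z)^{-1}\one .
\]
Since $|\mathcal{F}|\leq2|U|$, we have
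\begin{equation}
|T(z)-1|\leq\sqrt2\,|z|\,\|(\Lg-z)^{-1}\|.
\label{eqn:Tbound}
\end{equation}
By \eqref{eqn:vanish}, for $|z|$ larger than the spectral radius of $\Lg$,
\begin{equation}
T(z)=-\frac1{|U|}\sum_{l\geq D}z^{-l}\,\one_U^T\Lg^l\one .
\label{eqn:Tseries}
\end{equation}

{\it Step 1: decay in the right half-plane.} By \eqref{eqn:res}, $z(s)(\Lg-z(s))^{-1}=-s^2G(s)$. Hence $W(s)=T(z(s))/(1+s)^2$ is analytic for $\re s\geq0$. There it satisfies
\[
|W(s)|\leq\frac{1+\sqrt2\gamma|s|^2}{1+|s|^2}\leq2\gamma .
\]

In case (a), $|z(s)|\geq e^{\tau\re s}$ for $\re s\geq2$. So \eqref{eqn:Tseries} shows that $e^{\xi s}W(s)$ is bounded for large $\re s$. It is also bounded in the remaining vertical strip, because $W$ is. The maximum principle for bounded analytic functions on a half-plane gives $|e^{\xi s}W(s)|\leq2\gamma$ for $\re s\geq0$.

In case (b), the absolute row sums of $\Lg$ are at most $2/\tau$. On the arc $|s|=12/\tau$, $\re s\geq0$, we have $|z(s)|\geq6/\tau$. So \eqref{eqn:Tseries} gives $|W(s)|\leq\sum_{l\geq D}3^{-l}\leq2e^{-D}$ there, while $|e^{\xi s}|\leq e^D$. The maximum principle gives $|e^{\xi s}W(s)|\leq2\gamma$ on the half-disc bounded by this arc.

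In both cases we conclude that
\begin{equation}
|T(z(s))|\leq4\gamma e^{-\xi\re s}\qquad\text{for }\re s\geq0,\ |s|\leq\tfrac14 .
\label{eqn:decay}
\end{equation}

{\it Step 2: continuation to a disc.} Let $\varrho=\frac14\gamma^{-1/3}$. For $|s|\leq1/4$ we have $|e^{s\tau}-1-s|\leq|s|+|s|^2$, also with $\tau$ replaced by zero. Hence $|z(s)+s^2|\leq2|s|^3$. For $|s|\leq\varrho$ this gives $|z(s)|\leq1/8$ and
\[
|z(s)-z(-s)|\leq4\varrho^3=\frac1{16\gamma}.
\]
If moreover $\re s\geq0$, then by \eqref{eqn:res} the smallest singular value of $\Lg-z(s)$ is at least $4/(5\gamma)$. Comparing $s$ with $-s$, we see that it is at least $1/(2\gamma)$ on the whole disc $|s|\leq\varrho$. Therefore $T(z(s))$ is analytic on this closed disc. By \eqref{eqn:Tbound} it equals one at $s=0$ and has modulus at most $2\gamma$ on the disc.

{\it Step 3: the mean value inequality.} The function $\log|T(z(s))|$ is subharmonic on the disc. Use \eqref{eqn:decay} on the right half of the boundary circle and Step 2 on the left half. This gives
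\[
0\leq\frac1{2\pi}\int_{-\pi}^{\pi}\log\big|T(z(\varrho e^{\jmath\phi}))\big|\,d\phi\leq\log(4\gamma)-\frac{\xi\varrho}{\pi},
\]
which is the required inequality.
\end{IEEEproof}

In $\mathcal{P}(n,k)$ with $m<n$ reference vehicles, at most $2km(D-1)$ followers are at distance less than $D$ from $\mathcal{R}$. Whatever the arrangement, the depth is therefore at least
\begin{equation}
D=1+\Big\lfloor\frac{n-m}{4km}\Big\rfloor,\qquad\text{and this $D$ satisfies}\quad m>\frac{n}{1+4kD}.
\label{eqn:depth}
\end{equation}
Applying Theorem \ref{thm:lower}(a) with $\tau=\tm$ gives the following bound.

\begin{corollary}
For all $k\geq1$ and $\gamma\geq1$ we have $m^*\geq\tm n/(52\,k\,\psi(\gamma))$.
\label{cor:lower}
\end{corollary}

\subsection{Undirected Gains}

For comparison we record the stronger limit on undirected gains. Its proof is the classical Chebyshev argument for diameter bounds \cite{Chung}.

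\begin{proposition}
For all $k\geq1$ and $\gamma\geq1$ we have $m_{\rm u}^*\geq\sqrt{\tm}\,n/(9k\gamma^{1/3})$.
\label{prop:undlower}
\end{proposition}
\begin{IEEEproof}
Let $\lambda$ be an eigenvalue of $\Lg$ for robust undirected gains. It is real, and delay-free stability makes it positive. Evaluating $G_0$ at $\jmath\sqrt\lambda$ gives $\lambda\geq\alpha\triangleq\gamma^{-2/3}$. Next choose $\omega>0$ with $\omega^2=\lambda\sqrt{1+\omega^2}$, so that $\omega\geq\lambda$. At the delay $\tau=(\arctan\omega)/\omega<2/\lambda$ we have $z_\tau(\jmath\omega)=\lambda$, and the system is not stable. Hence $\lambda\leq\beta\triangleq2/\tm$.

Take $D$ from \eqref{eqn:depth}. The rescaled Chebyshev polynomial $Q$ of degree $D-1$ with $Q(0)=1$ satisfies $|Q|\leq2\exp(-2(D-1)\sqrt{\alpha/\beta})$ on $[\alpha,\beta]$. By \eqref{eqn:vanish}, $Q(\Lg)\one$ equals one on $U$, so $\|Q(\Lg)\|\geq1/\sqrt2$. Since $\Lg$ is symmetric, these two estimates give $D\leq2\gamma^{1/3}/\sqrt{\tm}$. The claim follows from \eqref{eqn:depth}.
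\end{IEEEproof}

\section{Gains that Attain the Limits}
\label{sec:upper}

\subsection{From Strings to Platoons}

A {\it string} of length $\ell$ and range $d$ is the platoon $\mathcal{P}(\ell+1,d)$ with its first vehicle as the only reference.

\begin{lemma}
Let $d\leq k$ and $q=\lfloor k/d\rfloor$. Suppose that every string of range $d$ and length at most $\ell_0$ has $(\tm,\gamma)$-robust gains. Then so does $\mathcal{P}(n,k)$ with $\lceil n/(q\ell_0+1)\rceil$ reference vehicles. Its grounded Laplacian is a direct sum of those of the strings.
\label{lem:strings}
\end{lemma}
\begin{IEEEproof}
Cut the platoon into consecutive segments of $q\ell_0+1$ vehicles, the last possibly shorter. Make the first vehicle of each segment a reference. Split the followers of a segment by their index modulo $q$. Each class has at most $\ell_0$ members. Together with the reference it forms a string whose consecutive vehicles are at most $q$ places apart. Every link of that string spans at most $dq\leq k$ places, so we may give each string its robust gains.
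\end{IEEEproof}

Two simple designs cover bounded $\gamma$ and the undirected case.

\begin{lemma}
A string of range one and length $\ell\leq1/(12\tm)$ is $(\tm,1)$-robust when each follower uses only its predecessor, with gain $\lambda=1/(4\tm)$.
\label{lem:pf}
\end{lemma}
\begin{IEEEproof}
Here $\Lg=\lambda(I-S)$ with $S$ the shift, so $(\Lg-z)^{-1}=\sum_{l<\ell}\lambda^lS^l(\lambda-z)^{-l-1}$. We have $\lambda\geq3$ and $\ell\leq\lambda/3$. By Lemma \ref{lem:geom}(ii), the norm on $\mathcal{Z}$ is at most
\[
\frac\ell\lambda\Big(1-\frac2\lambda\Big)^{-\ell/2}\leq\frac13\Big(1-\frac2\lambda\Big)^{-\lambda/6}\leq\frac{\sqrt3}{3}.
\]
Lemma \ref{lem:crit} applies.
\end{IEEEproof}

\begin{proposition}
For all $k\geq1$ and $\gamma\geq1$ we have $m_{\rm u}^*\leq\lceil C\sqrt{\tm}\,n/(k\gamma^{1/3})\rceil$.
\label{prop:undupper}
\end{proposition}
\begin{IEEEproof}
Give a string of range one and length $\ell$ the gain $1/(8\tm)$ on every link. Its eigenvalues are at most $1/(2\tm)$, and the smallest is
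\[
\lambda_1=\frac1{2\tm}\sin^2\frac{\pi}{4\ell+2}\geq\frac{1}{18\tm\ell^2}.
\]
Let $z\in\mathcal{Z}$ and let $\lambda$ be an eigenvalue. If $\lambda\geq3$, then $|\lambda-z|\geq1$ by Lemma \ref{lem:geom}(ii). If $\lambda\leq3$, then $|\lambda-z|\geq\lambda^{3/2}/60$. This is clear for $|z|\leq\lambda/2$, and otherwise follows from Lemma \ref{lem:geom}(iii). The resolvent norm is thus at most $\max\{1,60\lambda_1^{-3/2}\}$, which is at most $\gamma$ for $\ell\leq c_0\gamma^{1/3}/\sqrt{\tm}$. Length one is always covered by Lemma \ref{lem:pf}. Now apply Lemmas \ref{lem:crit} and \ref{lem:strings} with $d=1$.
\end{IEEEproof}

\subsection{Two Lanes and a Bank of Resonators}

We turn to the main construction. Fix an integer $\kappa\geq100$ and set
\[
\delta=\kappa^{-10},\qquad r=\frac{\delta^2}{100},\qquad h=\frac1{24\tm}\geq\frac12,\qquad\rho=1-\frac\delta h .
\]
Let $N$ be an integer with $1\leq N\leq(h\log\kappa)/(2\delta)$. For $1\leq j\leq N$, let $\iota(j)\in\{0,\ldots,\kappa^8-1\}$ be the residue of $N-j$ modulo $\kappa^8$. Define
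\[
\theta_j=\rho^{N-j},\qquad\mu_j=r\big(1+\kappa^{-6}\iota(j)\big),\qquad
\eta_j=\begin{cases}h(1-\rho^2),&j<N,\\ h,&j=N.\end{cases}
\]
Since $\rho\geq e^{-2\delta/h}$, we have
\begin{equation}
1/\kappa\leq\theta_j\leq1,\qquad r\leq\mu_j\leq2\kappa^2r.
\label{eqn:ranges}
\end{equation}

Consider a string of length $3N$ with followers named $f_1,b_1,c_1,\ldots,f_N,b_N,c_N$ in this order. The reference vehicle is $f_0$. The nonzero gains are listed in Table \ref{tab:gains}. They are positive, and each link spans at most three places.

\begin{table}[h]
\centering
\caption{Gains of the string of range three.}
\begin{tabular}{c l}
\hline
Follower & Neighbors used, with gains\\
\hline
$f_j$ & $f_{j-1}$: $h$;\quad $b_j$: $3$;\quad $c_j$: $\theta_j^2\mu_j/2$\\
$b_j$ & $b_{j+1}$ (if $j<N$): $h\rho^2$;\quad $f_j$: $3+\eta_j$;\quad $c_j$: $\theta_j^2\mu_j/2$\\
$c_j$ & $f_j$: $\mu_j/2$;\quad $b_j$: $\mu_j/2$\\
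\hline
\end{tabular}
\label{tab:gains}
\end{table}

The vehicles $f_j$ look forward and the vehicles $b_j$ look backward. These two lanes carry signals at a speed of order $1/\tm$. The asymmetry $\rho<1$ keeps the spectrum at a distance of order $\delta^2$ from zero, even when $N$ exceeds $h/\delta$ by a factor of order $\log\kappa$. Its cost is a diagonal similarity with condition number up to $\kappa$. We will show that resonant vectors have only a fraction $O(1/\kappa)$ of their norm in the lanes. The rest lies on the resonators $c_j$, where the similarity is the identity.

We use the names of the vehicles also for the coordinates of a vector $x=(f,b,c)\in\mathbb{C}^{3N}$, with $f_0=b_0=b_{N+1}=0$. Let $\Phi$ be diagonal, with entry $1/\theta_j$ at $f_j$ and $b_j$ and entry one at $c_j$. The matrix $M=\Phi\Lg\Phi^{-1}$ acts as
\begin{align}
(Mx)_{f_j}&=h(f_j-\rho f_{j-1})+3(f_j-b_j)+\tfrac12\theta_j\mu_j(\theta_jf_j-c_j),\label{eqn:rowf}\\
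(Mx)_{b_j}&=h(b_j-\rho b_{j+1})+3(b_j-f_j)-\eta_jf_j+\tfrac12\theta_j\mu_j(\theta_jb_j-c_j),\label{eqn:rowb}\\
(Mx)_{c_j}&=\mu_j(c_j-e_j),\qquad e_j\triangleq\tfrac12\theta_j(f_j+b_j).\label{eqn:rowc}
\end{align}
Let $J(f,b,c)=(b,f,c)$ and $\Pi(f,b,c)=(f,b,0)$. Comparing entries in \eqref{eqn:rowf}--\eqref{eqn:rowc} shows that
\begin{equation}
M^T=JMJ.
\label{eqn:J}
\end{equation}
Expanding the squares below gives the identity
\begin{align*}
\re(x^*Mx)={}&\frac h2\sum_{j=1}^N\big(|f_j-\rho f_{j-1}|^2+|b_j-\rho b_{j-1}|^2\big)+\sum_{j=1}^N\Big(3+\frac{\eta_j}2\Big)|f_j-b_j|^2\\
&+\sum_{j=1}^N\frac{\mu_j}2\big(|c_j-\theta_jf_j|^2+|c_j-\theta_jb_j|^2\big).
\end{align*}
Here the first sum contributes $h-\eta_j/2$ to the coefficients of $|f_j|^2$ and $|b_j|^2$, including for $j=N$. By convexity and $h\geq1/2$,
\begin{equation}
\re(x^*Mx)\geq\frac14\sum_{j=1}^N|f_j-\rho f_{j-1}|^2+3\|f-b\|^2+\sum_{j=1}^N\mu_j|c_j-e_j|^2 .
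\label{eqn:energy}
\end{equation}

\subsection{Robustness of the Construction}

The first lemma shows that, on $\mathcal{Z}$, the resolvent of $M$ is no worse than that of a symmetric matrix, up to a constant independent of $h$ and $N$.

\begin{lemma}
Every eigenvalue of $M$ lies in $[0,3]$ or has real part greater than $11/4$. For every $z\in\mathcal{Z}$ and every unit vector $x$,
\[
\|(M-z)x\|\geq\tfrac1{250}\min\{1,|z|^{3/2}\}.
\]
\label{lem:basic}
\end{lemma}
\begin{IEEEproof}
First let $z$ be any complex number with $\re z\leq11/4$. Put $y=(M-z)x$ and suppose that $\|y\|\leq1/8$. By \eqref{eqn:energy},
\[
0\leq3\|f-b\|^2\leq\re z+\|y\|\leq\tfrac{23}8 .
\]
Thus $\re z\geq-\|y\|$ and $x^*Jx=1-\|f-b\|^2\geq1/24$. By \eqref{eqn:J} the matrix $JM$ is real symmetric, so $\im(x^*Jy)=-(\im z)\,x^*Jx$. Hence $|\im z|\leq24\|y\|$ and $\dist(z,[0,3])\leq25\|y\|$. Taking $y=0$ proves the claim on eigenvalues. Together with Lemma \ref{lem:geom}(iii), this also proves the inequality when $\re z\leq11/4$, since it is trivial if $\|y\|>1/8$.

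Now let $z\in\mathcal{Z}$ with $\re z>11/4$. Put $H=h+3.1$. Then $H$ exceeds every diagonal entry of $M$, and $H\tm\leq0.3$. The matrix $HI-M$ has nonnegative entries. The positive vector $\varphi=\Phi\one$ satisfies $M\varphi=\Phi\Lg\one\geq0$ entrywise. Since $J\varphi=\varphi$, \eqref{eqn:J} gives $M^T\varphi\geq0$ as well. The Schur test yields $\|HI-M\|\leq H$. On the other hand, Lemma \ref{lem:geom}(i) gives $|z|^2\geq\frac{10}3H(\re z-1)$, so
\[
|z-H|^2-H^2\geq\tfrac13H(4\re z-10)\geq\tfrac13H .
\]
Therefore $|z-H|\geq H+1/7$, and $\|(M-z)x\|\geq1/7$.
\end{IEEEproof}

The second lemma shows that approximate eigenvectors of low frequency concentrate on the resonators.

\begin{lemma}
Let $0\leq a\leq\kappa^2r$, and let $x$ be a unit vector with $\|(M-a)x\|\leq\kappa^{-6}r$. Then $\|\Pi x\|\leq8/\kappa$ and $a\geq r/2$.
\label{lem:conc}
\end{lemma}
\begin{IEEEproof}
Put $y=(M-a)x$ and $E=\re(x^*Mx)$. Then $E\leq a+\kappa^{-6}r\leq\kappa^2\delta^2/50$. From \eqref{eqn:energy} and $1-\rho\leq2\delta$ we obtain
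\begin{equation}
\|f-b\|\leq\kappa^{-9},\qquad\Big(\sum_{j=1}^N|f_j-f_{j-1}|^2\Big)^{1/2}\leq2\kappa^{-9}.
\label{eqn:smooth}
\end{equation}

We first show that $f$ is spread evenly over the residue classes. For $0\leq i<\kappa^8$, let $I_i=\{j:\iota(j)=i\}$, which may be empty, and let $F_i$ be the norm of $f$ restricted to $I_i$. For $i<\kappa^8-1$, the norm of $(f_{j-1})_{j\in I_i}$ equals $F_{i+1}$, because $f_0=0$. Hence $|F_i-F_{i+1}|^2\leq\sum_{j\in I_i}|f_j-f_{j-1}|^2$. By the Cauchy--Schwarz inequality and \eqref{eqn:smooth}, any two of the $F_i$ differ by at most $2\kappa^{-5}$. Their root mean square is $\kappa^{-4}\|f\|$, so
\begin{equation}
\big|F_i-\kappa^{-4}\|f\|\big|\leq2\kappa^{-5}\qquad\text{for all } i.
\label{eqn:spread}
\end{equation}
We now prove that $\|f\|\leq5/\kappa$ in two cases.

{\it Case 1: $a\geq r$.} Take $i=\lfloor\kappa^6(a/r-1)\rfloor<\kappa^8$. For $j\in I_i$ we have $|\mu_j-a|\leq\kappa^{-6}r$, and \eqref{eqn:rowc} gives
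\[
|e_j|\leq\kappa^{-6}|c_j|+|y_{c_j}|/r .
\]
So $e$ has norm at most $2\kappa^{-6}$ on $I_i$. By \eqref{eqn:ranges} and \eqref{eqn:smooth}, $F_i\leq2\kappa^{-5}+\kappa^{-9}\leq3\kappa^{-5}$. Now \eqref{eqn:spread} gives $\|f\|\leq5/\kappa$.

{\it Case 2: $a<r$.} Suppose that $\|f\|>5/\kappa$. Equation \eqref{eqn:rowf} reads
\[
h(f_j-\rho f_{j-1})=3(b_j-f_j)+\big[af_j+\tfrac12\theta_j\mu_j(c_j-\theta_jf_j)+y_{f_j}\big].
\]
As a vector indexed by $j$, the left side has norm at least $h(1-\rho)\|f\|=\delta\|f\|$. The bracket has norm at most $3\kappa^2r\leq\delta\|f\|/4$. Hence $\|f-b\|\geq\delta\|f\|/4$, and so
\begin{equation}
3\|f-b\|^2\geq18r\|f\|^2 .
\label{eqn:gap}
\end{equation}

Let $K=\{j:\iota(j)<\kappa^6\}$, and let $e_K$ be the restriction of $e$ to $K$. For $j\notin K$ we have $\mu_j\geq2r$, and thus $\mu_j|c_j-e_j|^2\geq r|c_j|^2-2r|e_j|^2$. For $j\in K$ we use $\mu_j|c_j-e_j|^2\geq r|c_j|^2-2r|c_j||e_j|$. Insert these bounds and \eqref{eqn:gap} into \eqref{eqn:energy}, and compare with
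\[
E\leq r\big(\|f\|^2+\|b\|^2+\|c\|^2+\kappa^{-6}\big).
\]
The terms $r\|c\|^2$ cancel. Since $\|c\|\leq1$, we are left with
\[
18\|f\|^2\leq\|f\|^2+\|b\|^2+2\|e\|^2+2\|e_K\|+\kappa^{-6}.
\]
By \eqref{eqn:smooth}, both $\|b\|$ and $\|e\|$ are at most $2\|f\|$. The set $K$ is a union of $\kappa^6$ classes, so \eqref{eqn:spread} gives
\[
\|e_K\|\leq\kappa^3\big(\kappa^{-4}\|f\|+2\kappa^{-5}\big)+\kappa^{-9}\leq2\|f\|/\kappa .
\]
It follows that $18\|f\|^2\leq13\|f\|^2+5\|f\|/\kappa$. This means $\|f\|\leq1/\kappa$, a contradiction.

In both cases $\|f\|\leq5/\kappa$. By \eqref{eqn:smooth}, $\|b\|$ and $\|e\|$ are at most $6/\kappa$, so $\|\Pi x\|\leq8/\kappa$. Finally, \eqref{eqn:energy} gives
\[
a+\kappa^{-6}r\geq E\geq r\|c-e\|^2\geq r(1-14/\kappa)^2 .
\]
As $\kappa\geq100$, this implies $a\geq r/2$.
\end{IEEEproof}

\begin{proposition}
Let $\kappa\geq100$ be an integer. Every string of range three and length $\ell\leq\kappa^{10}\log\kappa/(48\tm)$ has nonnegative $(\tm,10^8\kappa^{30})$-robust gains with $\sum_ja_{ij}\leq1/\tm$ for all $i$.
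\label{prop:string}
\end{proposition}
\begin{IEEEproof}
Suppose first that $\ell=3N$, and use the gains of Table \ref{tab:gains}. Their sums are at most $h+3.1\leq1/\tm$. By Lemma \ref{lem:conc}, zero is not an eigenvalue of $M$. So Lemma \ref{lem:basic} gives the eigenvalue condition of Lemma \ref{lem:crit}.

Let $z\in\mathcal{Z}$, let $x$ be a unit vector, and put $y=(M-z)x$. We claim that
\begin{equation}
\max\{1,\kappa\|\Pi x\|\}\leq6000\,r^{-3/2}\|y\|.
\label{eqn:claim}
\end{equation}
This is clear if $\|y\|\geq\kappa r^{3/2}/250$. Otherwise Lemma \ref{lem:basic} gives $|z|^{3/2}<\kappa r^{3/2}<1$, so $|z|\leq\kappa^2r$. By Lemma \ref{lem:geom}(iv),
\[
\|(M-|z|)x\|\leq3\kappa r^{3/2}\leq\kappa^{-6}r .
\]
Lemma \ref{lem:conc} with $a=|z|$ now gives $\kappa\|\Pi x\|\leq8$ and $|z|\geq r/2$. A second use of Lemma \ref{lem:basic} gives $\|y\|\geq r^{3/2}/750$. This proves \eqref{eqn:claim}.

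Thus $R=(M-z)^{-1}$ exists, and both $\|R\|$ and $\kappa\|\Pi R\|$ are at most $6000\,r^{-3/2}$. Since $J$ commutes with $\Pi$, \eqref{eqn:J} gives
\[
\|R\Pi\|=\|\Pi R^T\|=\|J\Pi RJ\|=\|\Pi R\|.
\]
We have $\Phi=(I-\Pi)+\Pi\Phi$, with $\|\Phi\|\leq\kappa$ and $\|\Phi^{-1}\|\leq1$. Therefore
\[
\|(\Lg-z)^{-1}\|=\|\Phi^{-1}R\Phi\|\leq\|R\|+\kappa\|R\Pi\|\leq12000\,r^{-3/2}=1.2\cdot10^7\kappa^{30}.
\]

For general $\ell$, take $N=\lfloor\ell/3\rfloor$. Each of the at most two remaining followers uses only $c_N$, or the reference if $N=0$, with gain $3$. No vehicle uses them. The matrix $\Lg$ is then block triangular, and the added eigenvalues equal $3$. Since $|3-z|\geq\sqrt3$ by Lemma \ref{lem:geom}(ii), the resolvent bound grows by a factor of at most five. Lemma \ref{lem:crit} completes the proof.
\end{IEEEproof}

\section{Trade-off Between Time Delay and Disturbances}
\label{sec:trade}

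\begin{theorem}
Let $k\geq3$, $0<\tm\leq1/12$ and $\gamma\geq1$. Uniformly in $n$, $k$, $\tm$ and $\gamma$,
\[
m^*=\Theta\Big(1+\frac{\tm\,n}{k\,\gamma^{1/3}\log(4\gamma)}\Big),\qquad
m_{\rm u}^*=\Theta\Big(1+\frac{\sqrt{\tm}\,n}{k\,\gamma^{1/3}}\Big).
\]
The order of $m^*$ is attained by nonnegative gains with $\sum_ja_{ij}\leq1/\tm$ for all $i$.
\label{thm:main}
\end{theorem}
\begin{IEEEproof}
The statement on $m_{\rm u}^*$ follows from Propositions \ref{prop:undlower} and \ref{prop:undupper}. The lower bound on $m^*$ follows from Corollary \ref{cor:lower}. In both cases we also use $|\mathcal{R}|\geq1$.

For the upper bound, suppose first that $\gamma\geq10^{68}$. Then $\kappa=\lfloor(10^{-8}\gamma)^{1/30}\rfloor\geq100$. Proposition \ref{prop:string} gives $(\tm,\gamma)$-robust strings of range three and all lengths up to an integer $\ell_0\geq c_0\psi(\gamma)/\tm$. If $1\leq\gamma<10^{68}$, Lemma \ref{lem:pf} gives the same with $\ell_0=\lfloor1/(12\tm)\rfloor\geq1/(24\tm)$, after decreasing $c_0$. Since $\lfloor k/3\rfloor\geq k/5$, Lemma \ref{lem:strings} yields
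\begin{equation}
m^*\leq\Big\lceil\frac{C\tm n}{k\psi(\gamma)}\Big\rceil .
\label{eqn:ceil}
\end{equation}
All the gains used are nonnegative and satisfy the stated bound.
\end{IEEEproof}

The result can also be read with the number of reference vehicles fixed.

\begin{corollary}
Let $k\geq3$ and $0<\tm\leq1/12$. Suppose that $X=\tm n/(km)$ exceeds a sufficiently large absolute constant. Consider all real gains on $\mathcal{P}(n,k)$ with at most $m$ reference vehicles. Each of the following is $\Theta(X^3/\log^3X)$:
\begin{enumerate}
\item[(a)] the infimum of all $\gamma$ for which some gains are $(\tm,\gamma)$-robust;
\item[(b)] the infimum of $\|G_0\|_\infty$ over gains that are stable without delay and satisfy $\sum_j|a_{ij}|\leq1/\tm$ for all $i$.
\end{enumerate}
\label{cor:norm}
\end{corollary}
\begin{IEEEproof}
If the level $\gamma$ is achieved in either sense, Theorem \ref{thm:lower} and \eqref{eqn:depth} give $X\leq C\psi(\max\{1,\gamma\})$. Conversely, if $\gamma\geq1$ and $\psi(\gamma)\geq CX$, then the gains behind \eqref{eqn:ceil} achieve $\gamma$ in both senses with at most $m$ reference vehicles. For large $X$, the inverse of $\psi$ at a constant multiple of $X$ is $\Theta(X^3/\log^3X)$.
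\end{IEEEproof}

Propositions \ref{prop:undlower} and \ref{prop:undupper} can be inverted in the same way. Table \ref{tab:summary} compares the two classes of gains. Its last column uses the delay $1/(4k)$, the threshold considered in \cite{Pirani} together with $\lceil n/(2k+1)\rceil$ reference vehicles.

\begin{table}[h]
\centering
\caption{Optimal robustness of \eqref{eqn:dyn} on $\mathcal{P}(n,k)$ for $k\geq3$ and $\tm\leq1/12$.}
\begin{tabular}{l c c}
\hline
Gains & Least $\gamma$, for large $X=\tm n/(km)$ & Least $|\mathcal{R}|$, for $\gamma=1$, $\tm=\frac1{4k}$\\
\hline
Undirected & $\Theta(\tm^{-3/2}X^3)$ & $\Theta(1+n/k^{3/2})$\\
Directed & $\Theta(X^3/\log^3X)$ & $\Theta(1+n/k^{2})$\\
\hline
\end{tabular}
\label{tab:summary}
\end{table}

\begin{remark}
The constants in the lower bounds are moderate, but those in Proposition \ref{prop:string} are very large. The resonators show that the logarithm cannot be removed from Theorem \ref{thm:lower}. We do not claim that they help in platoons of practical length.
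\end{remark}

\section{Summary and Conclusions}
\label{sec:conclusion}

For $k\geq3$, $\tm\leq1/12$ and $\gamma\geq1$, we have determined up to absolute constants how far directed, non-homogeneous gains can improve the network formation dynamics \eqref{eqn:dyn} (Theorem \ref{thm:main}). In long platoons they change the number of reference vehicles from a multiple of $\sqrt{\tm}$ to a multiple of $\tm$. For fixed $k$, delay and number of reference vehicles, they improve the cubic growth of the norm by a factor of order $\log^3n$, and the exponent three remains (Corollary \ref{cor:norm}). Negative gains bring no further improvement in order.

Two questions are left open. The lower bound holds for $k=1$ and $k=2$, but our matching construction needs range three. Also, Theorem \ref{thm:lower} uses either the norm of the delayed system or a bound on the gains. We do not know whether its conclusion follows from a bound on the delay-free norm together with stability under delay alone.

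\begin{thebibliography}{99}

\bibitem{Pirani} M. Pirani, E. Hashemi, J. W. Simpson-Porco, B. Fidan, and A. Khajepour, ``A graph theoretic approach to the robustness of $k$-nearest neighbor vehicle platoons,'' arXiv:1607.01821, 2016.

\bibitem{Hao} H. Hao and P. Barooah, ``Stability and robustness of large platoons of vehicles with double-integrator models and nearest neighbor interaction,'' \emph{Int. J. Robust Nonlinear Control}, vol. 23, 2013.

\bibitem{Seiler} P. Seiler, A. Pant, and K. Hedrick, ``Disturbance propagation in vehicle strings,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.

\bibitem{Tangerman} F. M. Tangerman, J. J. P. Veerman, and B. D. Sto\v{s}i\'c, ``Asymmetric decentralized flocks,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.

\bibitem{HermanFiedler} I. Herman, D. Martinec, Z. Hur\'ak, and M. \v{S}ebek, ``Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon,'' arXiv:1409.4605, 2014.

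\bibitem{HermanScaling} I. Herman, D. Martinec, Z. Hur\'ak, and M. \v{S}ebek, ``Scaling in bidirectional platoons with dynamic controllers and proportional asymmetry,'' arXiv:1410.3943, 2014.

\bibitem{Barooah} P. Barooah, P. G. Mehta, and J. P. Hespanha, ``Mistuning-based control design to improve closed-loop stability margin of vehicular platoons,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009.

\bibitem{HaoMehta} H. Hao, P. Barooah, and P. G. Mehta, ``Stability margin scaling laws for distributed formation control as a function of network structure,'' arXiv:1005.0351, 2010.

\bibitem{Zheng} Y. Zheng, S. E. Li, K. Li, and W. Ren, ``Platooning of connected vehicles with undirected topologies: Robustness analysis and distributed H-infinity controller synthesis,'' arXiv:1611.01412, 2016.

\bibitem{Somarakis} C. Somarakis, Y. Ghaedsharaf, and N. Motee, ``Risk of collision and detachment in vehicle platooning: Time-delay-induced limitations and trade-offs,'' arXiv:1812.04548, 2018.

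\bibitem{PiraniDirected} M. Pirani, H. Sandberg, and K. H. Johansson, ``A graph-theoretic approach to the $\mathcal{H}_\infty$ performance of dynamical systems on directed and undirected networks,'' arXiv:1804.10483, 2018.

\bibitem{Middleton} R. H. Middleton and J. H. Braslavsky, ``String instability in classes of linear time invariant formation control with limited communication range,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.

\bibitem{Farnam} A. Farnam and A. Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858, 2018.

\bibitem{HermanKnorn} I. Herman, S. Knorn, and A. Ahl\'en, ``Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling,'' arXiv:1604.00868, 2016.

\bibitem{Pates} R. Pates, ``Exploiting heterogeneity in the decentralised control of platoons,'' arXiv:2406.07271, 2024.

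\bibitem{DHN} P. Diaconis, S. Holmes, and R. M. Neal, ``Analysis of a nonreversible Markov chain sampler,'' \emph{Ann. Appl. Probab.}, vol. 10, 2000.

\bibitem{HaoAsym} H. Hao and P. Barooah, ``Improving convergence rate of distributed consensus through asymmetric weights,'' arXiv:1203.2717, 2012.

\bibitem{Pierce} A. D. Pierce, V. W. Sparrow, and D. A. Russell, ``Fundamental structural-acoustic idealizations for structures with fuzzy internals,'' \emph{J. Vib. Acoust.}, vol. 117, 1995.

\bibitem{Michiels} W. Michiels and S.-I. Niculescu, \emph{Stability and Stabilization of Time-Delay Systems: An Eigenvalue-Based Approach}. SIAM, 2007.

\bibitem{Chung} F. R. K. Chung, V. Faber, and T. A. Manteuffel, ``An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian,'' \emph{SIAM J. Discrete Math.}, vol. 7, 1994.

\end{thebibliography}

\end{document}
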